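# The Exact Convergence Domain of Global Modulus-Based TOR Methods with Closed Multisplittings for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2017, Zhang and Gu introduced the global modulus-based synchronous multisplitting multi-parameters TOR method. They stated sufficient conditions for its convergence when $A$ is an $H_+$-matrix and $\Omega\ge D=\operatorname{diag}(A)$. This paper gives a necessary and sufficient condition for *closed* multisplittings, which include single splittings and non-overlapping block multisplittings. Let $0<\bar\rho\le1$, $\alpha_k,\omega>0$ and $\beta_k,\gamma_k\ge0$. The method converges for all $H_+$-matrices with $\rho(D^{-1}|D-A|)<\bar\rho$, all closed compatible multisplittings and all diagonal $\Omega\ge D$ if and only if $\omega\le1$ and $\bar\rho\max\{\omega\alpha_k,\beta_k,\gamma_k\}\le1+(1-\omega)\alpha_k$ for every $k$. For closed multisplittings with a common $\alpha$, we also find the exact domain for each fixed $\Omega=\tau D$, $\tau\ge1$. For arbitrary weights we enlarge the known domain, and we show that overlap can cause divergence inside the closed domain. A counterexample shows that the 2017 theorem can fail when $\omega>1$.

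**Keywords:** linear complementarity problems; modulus-based method; multisplitting; TOR method; $H_+$-matrix; convergence domain

## 1. Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$
Its theory and applications are described in [1].

Bai [2] introduced modulus-based splitting methods for (1), and Bai and Zhang [3] gave multisplitting versions. Cvetković and Kostić [4] and Zhang and Li [5] enlarged the admissible range of the relaxation parameters. Related results appear in [6–8], and [9] is a recent survey. Zhang and Gu [10] added a second acceleration parameter and an extrapolation parameter $\omega$, which gives the GMSMMTOR method studied here.

The conditions in [3–5,10] come from bounding the absolute error in a single step. This bound is wasteful under underrelaxation: as $\alpha_k\to0$, it forces the acceleration parameters to zero as well. We instead estimate the whole error history of each component. For $H_+$-matrices, $\Omega\ge\operatorname{diag}(A)$ and closed compatible multisplittings, this gives the exact worst-case parameter domain. For arbitrary weights it gives larger sufficient domains, which we prove exact only in a stated range.

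The tools come from control theory. The telescoping inequality in Lemma 4 underlies the discrete Popov and Zames–Falb criteria [11,12], and such inequalities are applied to optimization algorithms in [13]. Combining scalar gains through an $M$-matrix is also classical [14]. Our contribution is the sharp gain estimate for the modulus iteration and the parameter domains that follow from it.

## 2. Notations and Lemmas

Inequalities and absolute values are entrywise. Put $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$, so that $x=x^++x^-$. Write
$$D=\operatorname{diag}(A),\qquad B=D-A,\qquad J=D^{-1}|B|,\qquad \rho=\rho(J),$$
where $\rho(\cdot)$ is the spectral radius. A matrix $A$ with positive diagonal is an *$H_+$-matrix* if $\langle A\rangle=D-|B|$ is a nonsingular $M$-matrix, or equivalently if $\rho<1$.

**Lemma 1** ([15]). *Let $W\ge0$ be a square matrix. For each $\rho'>\rho(W)$ there is $v>0$ with $Wv\le\rho'v$. If $\rho(W)<1$, then $(I-W)^{-1}\ge0$.*

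**Lemma 2** ([1,2]). *Let $A$ be an $H_+$-matrix and $\Omega$ a positive diagonal matrix. Then (1) has a unique solution $z_*$, the map*
$$R(x)=\Omega x^-+Ax^++q$$
*has a unique zero $x_*$, and $z_*=x_*^+$.*

Any prescribed vector is $x_*$ for a suitable $q$. The next lemma is a discrete form of Datko's argument [16].

**Lemma 3.** *Let $p\ge1$ and $C>1$. Suppose that a stationary iteration satisfies $\sum_{m\ge0}\|x^{(m)}-x_*\|^p\le C\|x^{(0)}-x_*\|^p$ for every $x^{(0)}$. Then*
$$\|x^{(m)}-x_*\|^p\le C(1-1/C)^m\|x^{(0)}-x_*\|^p.$$

**Proof.** Let $S_m$ be the tail of the series starting at $m$. Restarting at $x^{(m)}$ gives $S_m\le C(S_m-S_{m+1})$, so $S_{m+1}\le(1-1/C)S_m$. □

For a sequence $e$, write $e'(m)=e(m+1)$ and $\Delta e=e'-e$. Define the convex function
$$\chi(\kappa)=\max\{1,\ 2\kappa,\ 1-2\kappa\}.$$

**Lemma 4.** *Let $\xi\in\mathbb R$, $\tau\ge1$ and $\mu=2s-\tau>0$. For a real sequence $e\in\ell^2(\mathbb Z)$, put*
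$$w=(\xi+e)^+-\xi^+,\qquad u=e-w,\qquad f=s\Delta e+\tau u+w.$$
*Then, in the $\ell^2$ norm and for every real $\kappa$,*
$$\min\{1,\mu\}\|e\|\le\|f\|,\qquad \|\kappa\Delta e+w\|\le\max\Big\{1,\frac{\chi(\kappa)}{\mu}\Big\}\|f\|.\tag{2}$$

**Proof.** Both $u(m)$ and $w(m)$ are nondecreasing functions of $e(m)$ that vanish at zero. Hence
$$|u|+|w|=|e|,\qquad |u-w|\le|e|.\tag{3}$$
Put $d=\Delta e/2$. Since $\|e'\|=\|e\|$ and $e'=e+2d$, we have $\|d\|\le\|e\|$ and $\langle d,e\rangle=-\|d\|^2$.

The function $\Phi(t)=\int_0^t[(\xi+y)^+-\xi^+]\,dy$ is convex, and $0\le\Phi(t)\le t^2/2$. Summing $\Phi(e')-\Phi(e)\ge2wd$ over $\mathbb Z$ gives $\langle d,w\rangle\le0$. The same argument gives $\langle d,u\rangle\le0$. These two numbers sum to $-\|d\|^2$, so
$$-\|d\|^2\le\langle d,w\rangle\le0,\qquad \langle d,d+u\rangle\ge0.\tag{4}$$

For $\lambda>0$, let $Q(\lambda)=\|e'+(\lambda-1)d\|$. Then
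$$Q(\lambda)^2=\|e\|^2+(\lambda^2-1)\|d\|^2.$$
Thus $Q(1)=\|e\|$, $Q$ is nondecreasing, and $Q(\lambda)/\lambda$ is nonincreasing. We claim that
$$\|\lambda d+w\|\le Q(\max\{1,\lambda,1-\lambda\})\qquad(\lambda\in\mathbb R).\tag{5}$$
Since $2(d+w)=e'+w-u$, (3) gives $\|d+w\|\le\|e\|$. Also $\|w\|\le\|e\|$, so convexity proves (5) for $0\le\lambda\le1$. For $\lambda>1$, (4) gives
$$\|\lambda d+w\|^2=\|d+w\|^2+(\lambda^2-1)\|d\|^2+2(\lambda-1)\langle d,w\rangle\le Q(\lambda)^2.$$
For $\lambda<0$, it gives
$$\|\lambda d+w\|^2\le\|e\|^2+(\lambda^2-2\lambda)\|d\|^2=Q(1-\lambda)^2.$$
This proves (5). In particular, $\|\kappa\Delta e+w\|\le Q(\chi(\kappa))$.

*Case 1: $\mu\ge1$.* We have
$$f=[e'+(\mu-1)d]+(\tau-1)(d+u).$$
By (3), $2\langle e',d+u\rangle=\|e'\|^2+\langle e',u-w\rangle\ge0$. Together with (4), this shows that the two summands of $f$ have a nonnegative inner product. Hence $\|f\|\ge Q(\mu)\ge\|e\|$. Since $Q(\chi)\le\max\{1,\chi/\mu\}Q(\mu)$, (2) follows.

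*Case 2: $\mu<1$.* We have $se'=(s-\tau)u+(s-1)w+f$. From $\mu<1\le\tau=2s-\mu$, both $|s-\tau|$ and $|s-1|$ are at most $s-\mu$. By (3),
$$s|e'|\le(s-\mu)|e|+|f|,$$
so $\mu\|e\|\le\|f\|$. Since $Q(\chi)\le\chi\|e\|$, (2) follows. □

## 3. Global Modulus-Based Synchronous Multisplitting Multi-Parameters TOR Methods

Throughout, $A$ is an $H_+$-matrix and
$$\Omega=\operatorname{diag}(\tau_1a_{11},\dots,\tau_na_{nn}),\qquad\tau_i\ge1.$$
For $k=1,\dots,l$, let $A=D-L_k-F_k-U_k$, where $L_k$ and $F_k$ are strictly lower triangular. The weights $E_k\ge0$ are diagonal, with $\sum_kE_k=I$. All multisplittings are assumed *compatible*:
$$\langle A\rangle=D-|L_k|-|F_k|-|U_k|.$$
These are the hypotheses of [10, Theorem 4]. We take $\alpha_k,\omega>0$ and $\beta_k,\gamma_k\in\mathbb R$. The constant $\gamma$ of [10] only rescales $x$, and we set it equal to $2$.

**Method 1** (GMSMMTOR [10]). *Choose $x^{(0)}\in\mathbb R^n$. For $m=0,1,\dots$ and each $k$, solve*
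$$\begin{aligned}(\alpha_k\Omega+D-\beta_kL_k-\gamma_kF_k)x^{(m,k)}={}&[(1-\alpha_k)D+(\alpha_k-\beta_k)L_k+(\alpha_k-\gamma_k)F_k+\alpha_kU_k]x^{(m)}\\&+\alpha_k[(\Omega-A)|x^{(m)}|-2q].\end{aligned}$$
*Then set*
$$x^{(m+1)}=\omega\sum_kE_kx^{(m,k)}+(1-\omega)x^{(m)},\qquad z^{(m+1)}=(x^{(m+1)})^+.$$

The method *converges* if $x^{(m)}\to x_*$ for all $q$ and $x^{(0)}$; then $z^{(m)}\to z_*$. It *converges linearly* if $\|x^{(m)}-x_*\|\le C\vartheta^m\|x^{(0)}-x_*\|$ for some constants $C$ and $\vartheta<1$.

**Definition 1.** *A multisplitting is closed if*
$$E_k(|L_k|+|F_k|)(I-E_k)=0,\qquad k=1,\dots,l.$$

**Remark 1.** Closedness means that, in the rows to which it contributes, a processor uses new values only of components that it alone determines. Every single splitting is closed. So is every partition into disjoint blocks with $L_k,F_k$ supported in the $k$th diagonal block, and every Jacobi multisplitting with arbitrary weights.

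We now derive the error equations. Put
$$s_{ik}=\frac{1+\alpha_k\tau_i}{2\omega\alpha_k},\qquad \mu_{ik}=2s_{ik}-\tau_i=\frac{1+(1-\omega)\alpha_k\tau_i}{\omega\alpha_k},\qquad \nu_{ik}=2s_{ik}-1\ge\mu_{ik},$$
$$\delta_k=\max\{\beta_k,\gamma_k\},\qquad \theta_k=\max\{\omega\alpha_k,\ \beta_k,\ \gamma_k,\ \omega\alpha_k-\beta_k,\ \omega\alpha_k-\gamma_k\}.$$
If $\beta_k,\gamma_k\ge0$, then $\theta_k=\max\{\omega\alpha_k,\beta_k,\gamma_k\}$.

Let $c_{ij}=B_{ij}/a_{ii}$. Define $\kappa^k_{ij}$ by
$$(\beta_kL_k+\gamma_kF_k)_{ij}=2\omega\alpha_k\kappa^k_{ij}B_{ij},$$
with $\kappa_{ij}^k=0$ if $B_{ij}=0$. By compatibility, $2\omega\alpha_k\kappa^k_{ij}$ is a convex combination of $0,\beta_k,\gamma_k$. Hence
$$\chi(t\kappa_{ij}^k)\le\frac{\theta_k}{\omega\alpha_k}\qquad(0\le t\le1).\tag{6}$$

Consider the following sequences indexed by $m$:
$$e=x^{(m)}-x_*,\qquad w=(x^{(m)})^+-x_*^+,\qquad u=e-w,\qquad y^k=\omega(x^{(m,k)}-x^{(m)}).$$
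The linear system in Method 1 can be written as
$$(\alpha_k\Omega+D-\beta_kL_k-\gamma_kF_k)y^k=-2\omega\alpha_kR(x^{(m)})=-2\omega\alpha_k(\Omega u+Aw).$$
Dividing row $i$ by $2\omega\alpha_ka_{ii}$ shows that the method is equivalent to
$$f_i^k:=s_{ik}y_i^k+\tau_iu_i+w_i=\sum_jc_{ij}(\kappa_{ij}^ky_j^k+w_j),\qquad \Delta e_i=\sum_k(E_k)_{ii}\,y_i^k.\tag{7}$$

Finally, define
$$\frac1{s_i}=\sum_k\frac{(E_k)_{ii}}{s_{ik}},\qquad \pi_{ik}=\frac{s_i(E_k)_{ii}}{s_{ik}},\qquad\mu_i=2s_i-\tau_i.$$
Then $\sum_k\pi_{ik}=1$, $\sum_k\pi_{ik}s_{ik}=s_i$ and $\mu_i\ge\min_k\mu_{ik}$. Averaging (7) gives
$$f_i:=\sum_k\pi_{ik}f_i^k=s_i\Delta e_i+\tau_iu_i+w_i.\tag{8}$$

**Table 1.** Sufficient conditions for $\omega=1$, $\Omega\ge D$ and nonnegative acceleration parameters.

| Method | Multisplitting | Condition | Ref. |
|---|---|---|---|
| AOR | any weights | $0<\beta\le\alpha<1/\rho$ | [3] |
| AOR | any weights | $\rho\max\{\alpha,\beta\}<\min\{1,\alpha\}$ | [4] |
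| Multi-parameter AOR, TOR | any weights | $0<\delta_k\le\alpha_k\le1$, or $0<\delta_k<1/\rho$ and $1<\alpha_k<1/\rho$ | [5,10] |
| Multi-parameter TOR | any weights | $\rho\alpha_k<1$ and $\rho\delta_k<\min\{1,\frac{1+\alpha_k\tau_i}{1+\tau_i}\}$ | Theorem 5 |
| Multi-parameter TOR | closed | $\rho\max\{\alpha_k,\beta_k,\gamma_k\}<1$ | Theorem 3 |

## 4. Convergence Analysis

We first recall the earlier results, for comparison only. Bai and Zhang proved the following in 2013.

**Theorem 1** ([3]). *Let $\omega=1$, $F_k=0$, $\alpha_k=\alpha$ and $\beta_k=\beta$. If $0<\beta\le\alpha<1/\rho$, then $z^{(m)}\to z_*$.*

In 2014, Cvetković and Kostić [4] removed the requirement $\beta\le\alpha$. Table 1 gives the resulting condition in terms of $\rho$ alone. In the same year, Zhang and Li allowed the parameters to depend on the processor.

**Theorem 2** ([5]). *Let $\omega=1$ and $F_k=0$. Then $z^{(m)}\to z_*$ if $0<\beta_k\le\alpha_k\le1$, or if $0<\beta_k<1/\rho$ and $1<\alpha_k<1/\rho$.*

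In 2017, Zhang and Gu [10, Theorem 4] imposed these bounds on both $\beta_k$ and $\gamma_k$, and required the two to lie on the same side of $\alpha_k$. They asserted convergence for
$$0<\omega<\frac2{1+\hat\rho},\qquad \hat\rho=\max_k\{1-2\alpha_k+2\alpha_k\rho_\epsilon,\ 2\delta_k\rho_\epsilon-1,\ 2\alpha_k\rho_\epsilon-1\},\tag{9}$$
where $\rho_\epsilon>\rho$ is arbitrarily close to $\rho$. Example 1 below shows that (9) is too permissive.

The next two theorems are our main result.

**Theorem 3.** *If the multisplitting is closed and*
$$\rho\,\theta_k<1+(1-\omega)\alpha_k\tau_i\qquad\text{for all }i,k,\tag{10}$$
*then Method 1 converges linearly.*

**Theorem 4.** *Fix $0<\bar\rho\le1$ and the parameters $\omega,\alpha_k,\beta_k,\gamma_k$. Method 1 converges for all $H_+$-matrices of all orders with $\rho<\bar\rho$, all closed multisplittings and all diagonal $\Omega\ge D$ if and only if*
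$$\omega\le1\qquad\text{and}\qquad\bar\rho\,\theta_k\le1+(1-\omega)\alpha_k\quad(k=1,\dots,l).\tag{11}$$
*If only $\Omega=D$ is considered, the same equivalence holds with the requirement $\omega\le1$ deleted.*

In the proofs, $\varepsilon_0=\|x^{(0)}-x_*\|_\infty$. The letter $C$ denotes constants independent of $q$, $x^{(0)}$ and the time horizon $N$.

**Proof of Theorem 3.** By (10), all $\mu_{ik}$ and $\mu_i$ are positive. Let $\|\cdot\|$ be the $\ell^2$ norm over $0\le m\le N$, and put $X_j=\|f_j\|$.

To apply Lemma 4, keep $e_j(0),\dots,e_j(N+1)$ and set $e_j(m)=0$ for $m<0$. For $m\ge N+1$, continue the sequence by
$$e_j'=(1-\tau_j/s_j)u_j+(1-1/s_j)w_j.$$
Both coefficients have modulus below one, because $2s_j>\tau_j\ge1$. By (3), the extended sequence lies in $\ell^2(\mathbb Z)$. For this sequence, $s_j\Delta e_j+\tau_ju_j+w_j$ equals $s_je_j(0)$ at $m=-1$, equals $f_j$ on $[0,N]$, and vanishes elsewhere. Lemma 4 therefore gives
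$$\|e_j\|\le C(X_j+\varepsilon_0),\qquad \|\kappa\Delta e_j+w_j\|\le\max\Big\{1,\frac{\chi(\kappa)}{\mu_j}\Big\}(X_j+s_j\varepsilon_0).\tag{12}$$

If $\pi_{ik}\kappa^k_{ij}\ne0$, closedness forces $(E_k)_{jj}=1$. For each $j$ there is at most one such $k$, and for it $y_j^k=\Delta e_j$ and $\mu_j=\mu_{jk}$. With $\kappa_{ij}=\sum_k\pi_{ik}\kappa_{ij}^k$, equations (7) and (8) give
$$f_i=\sum_jc_{ij}(\kappa_{ij}\Delta e_j+w_j).$$
By (12),
$$X_i\le\sum_jW_{ij}X_j+C\varepsilon_0,\qquad W_{ij}=|c_{ij}|\max\Big\{1,\frac{\chi(\kappa_{ij})}{\mu_j}\Big\}.\tag{13}$$

Let
$$\Gamma=\max\Big\{1,\ \max_{j,k}\frac{\theta_k}{\omega\alpha_k\mu_{jk}}\Big\}.$$
Then $W\le\Gamma J$. For $\kappa_{ij}\ne0$ this follows from (6). For $\kappa_{ij}=0$ it follows from $\mu_j\ge\min_k\mu_{jk}$ and $\theta_k\ge\omega\alpha_k$.

Condition (10) and $\rho<1$ give $\rho(W)\le\Gamma\rho<1$. By Lemma 1 and (13), $X_i\le C\varepsilon_0$. Then (12) gives $\|e_i\|\le C\varepsilon_0$. Let $N\to\infty$ and apply Lemma 3 with $p=2$. □

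Necessity rests on the following lemma. The multisplittings in it have $E_k=I$, so they are closed.

**Lemma 5.** *Fix $k$, $\tau\ge1$ and $0<\bar\rho\le1$. Write $s,\mu,\nu$ for $s_{ik},\mu_{ik},\nu_{ik}$ at $\tau_i=\tau$. Suppose that Method 1 converges whenever $\rho<\bar\rho$, $\Omega=\tau D$ and $E_k=I$. Then $\mu>0$, and*
$$\bar\rho\,|1-2\kappa|\le\nu,\qquad2\bar\rho\,|\kappa|\le\mu\qquad\text{for }\kappa\in\Big\{0,\frac{\beta_k}{2\omega\alpha_k},\frac{\gamma_k}{2\omega\alpha_k}\Big\}.\tag{14}$$

**Proof.** For $A=(1)$, the iteration is $s\Delta x+\tau x^-+x^++q=0$. If $\nu\le0$, both coefficients in $e'=(1-\tau/s)u+(1-1/s)w$ are at most $-1$, so $|e|$ never decreases. If $\mu\le0<\nu$, the points $-\mu$ and $-\nu$ form a two-cycle for $q=s(\nu-\mu)+\mu$. Hence $\nu\ge\mu>0$.

Suppose that an inequality in (14) fails. Put $(\eta,\zeta)=(\nu,1-2\kappa)$ if it is the first, and $(\eta,\zeta)=(\mu,-2\kappa)$ if it is the second. Choose $0<\varrho<\bar\rho$ with $\varrho|\zeta|>\eta$.

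Let $D=I$, and let the only nonzero entries of $B$ be $B_{i,i-1}=\varrho$ for $2\le i\le n$ and $B_{1n}=t$. Place the subdiagonal in $U_k$, $L_k$ or $F_k$, according to the value of $\kappa$. Place the corner entry in $U_k$.

Choose $x_*$ with a positive last component. Take its other components all positive in the first case and all negative in the second. While the iterates keep these signs, $e_i(m)=(-1)^mg_i$ solves (7) exactly when
$$-\eta g_1=tg_n,\qquad-\eta g_i=\varrho\zeta g_{i-1}\quad(1<i<n),\qquad-\nu g_n=\varrho\zeta g_{n-1}.$$
Taking $g_1=1$ determines $g$ and $t$, with
$$|t|=\nu\Big(\frac{\eta}{\varrho|\zeta|}\Big)^{n-1}.$$
For large $n$ we have $|t|\le\varrho$, so $\rho\le\|J\|_\infty=\varrho<\bar\rho$. If $|x_*|>|g|$, the signs are preserved for all $m$. Then $z_n^{(m)}$ oscillates forever, a contradiction. □

**Proof of Theorem 4.** If (11) holds and $\rho<\bar\rho$, then
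$$\rho\theta_k<\bar\rho\theta_k\le1+(1-\omega)\alpha_k\le1+(1-\omega)\alpha_k\tau_i,$$
so Theorem 3 applies. For $\Omega=D$, the last step does not need $\omega\le1$.

Conversely, apply Lemma 5 with $\tau=1$, where $\mu=\nu$. It gives $\bar\rho\chi(\kappa)\le\mu$ for the three values of $\kappa$, which is the second condition in (11). If all $\Omega\ge D$ are allowed, Lemma 5 also gives $1+(1-\omega)\alpha_k\tau>0$ for every $\tau\ge1$. Hence $\omega\le1$. □

We next drop the assumption of closedness.

**Theorem 5.** *Let the weights be arbitrary and $\beta_k,\gamma_k\ge0$. If (10) holds and*
$$\rho\,\delta_k<\frac{1+\alpha_k\tau_i}{1+\tau_i}\qquad\text{for all }i,k,\tag{15}$$
*then Method 1 converges linearly.*

**Proof.** Now let $\|\cdot\|$ be the $\ell^1$ norm over $0\le m\le N$. By (3), $\|e_i\|=\|u_i\|+\|w_i\|$. Equation (8) can be written as
$$s_ie_i'=\sum_k\pi_{ik}\big[(s_{ik}-\tau_i)u_i+(s_{ik}-1)w_i+f_i^k\big].$$
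Take norms, and use $\|e_i\|\le\|e_i'\|+\varepsilon_0$ and $s-|s-t|=\min\{t,2s-t\}$. This gives
$$\sum_k\pi_{ik}\big[\min\{\tau_i,\mu_{ik}\}\|u_i\|+\min\{1,\nu_{ik}\}\|w_i\|\big]\le\sum_k\pi_{ik}\|f_i^k\|+s_i\varepsilon_0.\tag{16}$$
With $b=\kappa^k_{ij}/s_{jk}\ge0$, the definition of $f_j^k$ gives
$$\kappa_{ij}^ky_j^k+w_j=bf_j^k-b\tau_ju_j+(1-b)w_j.\tag{17}$$

Put $t_k=\min\{1,\min_i\mu_{ik}\}>0$, $\hat\kappa_k=\delta_k/(2\omega\alpha_k)$, and
$$\Gamma_k=\max\Big\{1,\ \max_j\frac{\hat\kappa_k(t_k+\tau_j)}{s_{jk}}\Big\}.$$
We claim that $\rho\Gamma_k<t_k$. If $t_k=1$, this follows from (15) and $\rho<1$. If $t_k<1$, then $t_k+\tau_j\le\mu_{jk}+\tau_j=2s_{jk}$. Hence $\Gamma_k\le\theta_k/(\omega\alpha_k)$, and the claim follows from (10).

By Lemma 1, choose $\rho'>\rho$ and $v>0$ with $Jv\le\rho'v$ and $\vartheta:=\max_k\rho'\Gamma_k/t_k<1$. Set
$$X=\max_{i,k}\frac{\|f_i^k\|}{t_kv_i}.$$
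Both minima in (16) are at least $t_k$, so $\|e_i\|\le Xv_i+C\varepsilon_0$. Moreover,
$$bt_k+\max\{b\tau_j,|1-b|\}\le\max\{1,\ b(t_k+\tau_j)\}\le\Gamma_k.$$
Thus the norm of (17) is at most $\Gamma_kXv_j+C\varepsilon_0$. Substituting in (7) gives $X\le\vartheta X+C\varepsilon_0$. Hence $X\le C\varepsilon_0$ and $\|e_i\|\le C\varepsilon_0$. Let $N\to\infty$ and apply Lemma 3 with $p=1$. □

When the processors share one value of $\alpha$, the conditions can be weakened further. They then become exact for each fixed $\Omega=\tau D$, including the case $\omega>1$.

**Theorem 6.** *Let $\alpha_k=\alpha$, $\beta_k,\gamma_k\ge0$ and $\delta=\max_k\delta_k$.*

*(i) Suppose that*
$$\rho\,\omega\alpha<1+\alpha(\tau_i-\omega),\qquad\rho\,\delta<1+(1-\omega)\alpha\tau_i\qquad\text{for all }i.\tag{18}$$
*Then Method 1 converges linearly for every closed multisplitting. If also $2\rho\delta<1+\alpha\tau_i$ for all $i$, it converges linearly for arbitrary weights.*

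*(ii) Fix $\tau\ge1$ and $0<\bar\rho\le1$, and take $\Omega=\tau D$. Method 1 converges for all $H_+$-matrices with $\rho<\bar\rho$ and all closed multisplittings if and only if*
$$1+(1-\omega)\alpha\tau>0,\qquad\bar\rho\,\omega\alpha\le1+\alpha(\tau-\omega),\qquad\bar\rho\,\delta\le1+(1-\omega)\alpha\tau.$$
*If $2\omega\alpha\tau\ge1+\alpha\tau$, this equivalence also holds with the word "closed" deleted.*

**Proof.** Here $s_{jk}=s_j$, $\mu_{jk}=\mu_j$ and $\nu_{jk}=:\nu_j$ do not depend on $k$. With $\hat\kappa=\delta/(2\omega\alpha)$, condition (18) says that $\rho<\nu_j$ and $2\rho\hat\kappa<\mu_j$. The additional condition in (i) says that $2\rho\hat\kappa<s_j$.

*Case 1: arbitrary weights, with the additional condition.* The number
$$\Gamma=\max_j\max\Big\{1,\frac1{\nu_j},\frac{2\hat\kappa}{\mu_j},\frac{2\hat\kappa}{s_j}\Big\}$$
satisfies $\rho\Gamma<1$. Choose $\rho'>\rho$ and $v>0$ with $Jv\le\rho'v$ and $\rho'\Gamma<1$. Use the $\ell^1$ norm over $[0,N]$, and put $X=\max_{i,k}\|f_i^k\|/v_i$.

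Let $P_j=\max\{1,\tau_j/\mu_j\}$ and $S_j=\max\{1,1/\nu_j\}\le P_j$. Inequality (16) becomes
$$\frac{\tau_j\|u_j\|}{P_j}+\frac{\|w_j\|}{S_j}\le Xv_j+C\varepsilon_0.$$
So the norm of (17) is at most
$$\max\{b(1+P_j),\ b+|1-b|S_j\}\,Xv_j+C\varepsilon_0.$$
Here $b(1+P_j)=2\kappa_{ij}^k/\min\{s_j,\mu_j\}\le\Gamma$. The other term in the maximum is at most $S_j$ if $b\le1$, and at most $b(1+P_j)$ if $b>1$. Thus (7) gives $X\le\rho'\Gamma X+C\varepsilon_0$, and we conclude as in Theorem 5.

*Case 2: a closed multisplitting.* Let $\mu_*=\min_j\mu_j$. If $\mu_*\ge1$, then (18) and $\rho<1$ imply (10), so Theorem 3 applies. If $\mu_*<1$, then for every $j$,
$$s_j=\frac{\mu_j+\tau_j}2\ge\frac{\mu_*+1}2>\mu_*>2\rho\hat\kappa,$$
so Case 1 applies. This proves (i).

In (ii), sufficiency follows from (i) and necessity from Lemma 5. If $2\omega\alpha\tau\ge1+\alpha\tau$, then $2[1+(1-\omega)\alpha\tau]\le1+\alpha\tau$. In that case (18) already implies the additional condition in (i). □

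**Remark 2.** The right side of (15) is a weighted mean of $1$ and $\alpha_k$. Hence Theorem 5 contains the earlier conditions in Table 1 and the part $\omega\le1$ of [10, Theorem 4], with no ordering of $\alpha_k,\beta_k,\gamma_k$. For $\rho>0$ and $\alpha_k<1$, it admits strictly larger acceleration parameters.

**Remark 3.** For $\omega=1$ and $\alpha_k\ge1$, Theorem 4 shows that the known bound $1/\rho$ cannot be improved uniformly in $\Omega\ge D$. For a fixed $\Omega$ it can. By Theorem 6, if $\omega=1$, $\Omega\ge(1+\rho)D$, $\beta_k,\gamma_k\ge0$ and $\rho\delta<1$, then every common $\alpha\ge1$ is admissible, with arbitrary weights.

**Remark 4.** The proof of Theorem 3 needs only $\mu_j>0$ and $\rho(W)<1$, so it also improves matrix-dependent criteria. Take $l=1$, $\omega=1$, $F_1=0$, $\alpha\le1$ and $\beta\ge0$, and let $L,U$ be the triangular parts of $B$. Then convergence follows from
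$$\rho\big(D^{-1}(\max\{1,\beta\}|L|+|U|)\big)<1.$$
The one-step estimate, as in [8, Theorem 4.2] with zero shifts, has $\max\{1,\beta/\alpha\}$ in place of $\max\{1,\beta\}$.

## 5. Numerical Examples

The examples in this section can be checked by hand.

**Example 1 (the range (9) is not sufficient).** Take $A=(1)$, $q=34$, $\Omega=(10)$, $l=1$, $\alpha_1=\beta_1=\gamma_1=1/2$ and $\omega=3/2$. Here $\rho=0$ and $\hat\rho=\rho_\epsilon$, so all hypotheses of [10, Theorem 4] hold. Method 1 is the map
$$x\mapsto x-\tfrac14(10x^-+x^++34),$$
which sends $2\mapsto-7\mapsto2$. Thus $z^{(m)}$ alternates between $2$ and $0$, although $z_*=0$.

The proof in [10] uses $M_k^{-1}\ge D^{-1}$ for $M_k=\alpha_k\Omega+D-\beta_k|L_k|-\gamma_k|F_k|$. This inequality fails on the diagonal.

**Example 2 (size of the improvement).** Let $\rho=0.9$, $\alpha_k=0.2$, $\omega=1$ and $\Omega=D$. Table 2 lists the resulting bounds on $\delta_k$. By Theorem 4, the last bound cannot be increased.

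**Table 2.** Upper bounds on the acceleration parameters in Example 2.

| [3,5,10] | [4] | Theorem 5 (any weights) | Theorem 3 (closed) |
|---|---|---|---|
| $1/5$ | $2/9$ | $2/3$ | $10/9$ |

**Example 3 (closedness cannot be omitted from Theorems 3 and 4).** Fix $0<\bar\rho\le1$ and put $\varrho=0.99\bar\rho$. Take two processors with
$$\omega=1,\qquad\alpha_k=\alpha=0.02,\qquad\beta_k=\gamma_k=\beta=0.98/\varrho.$$
These parameters satisfy (11).

Let $n=2K+1$ and $D=\Omega=I$. The only nonzero entries of $B$ are $B_{i+1,i}=\varrho$ and $B_{1n}=t$. Assign the indices $2p-1,2p$ to processor 1 for odd $p$ and to processor 2 for even $p$. Let $E_k$ be the corresponding coordinate projections, and let $F_k=0$.

The matrix $L_k$ contains all entries $(2p,2p-1)$ of $B$, together with those entries $(2p+1,2p)$ whose row is assigned to $k$. The remaining entries form $U_k$. This multisplitting is compatible but not closed.

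Choose $x_*$ negative in its first $2K$ components and positive in the last. Near $x_*$, equations (7) are linear, with $w_i=0$ for $i<n$ and $w_n=e_n$. We seek complex solutions proportional to $\lambda^m$, where
$$\lambda=\frac{1+\mathrm i\alpha\sigma}{1-\mathrm i\alpha\sigma},\qquad\sigma>0.$$
If $i$ is assigned to $k$, then $y_i^k=(\lambda-1)e_i$, and hence $e_i=Gf_i^k$ with
$$G=\frac{1-\mathrm i\alpha\sigma}{1+\mathrm i\sigma},\qquad T:=1-G=\frac{(1+\alpha)\mathrm i\sigma}{1+\mathrm i\sigma}.$$
Put $h=\varrho\beta/(1+\alpha)$. By (7), $f^k_{i+1}=h(f_i^k-e_i)$ if the entry $(i+1,i)$ lies in $L_k$, and $f^k_{i+1}=0$ otherwise.

At index 1, both processors have the value $f_1^k=te_n$. At index 3, the assigned processor therefore has $h^2T^2te_n$ and the other has $0$.

Suppose that at index $2p-1$ the assigned processor has $\phi$ and the other has $0$. At index $2p$ they have $hT\phi$ and $h(T-1)\phi$. At index $2p+1$ the roles change. The newly assigned processor has $\psi\phi$ and the other has $0$, where
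$$\psi=h^2(T^2-1)=0.98^2\Big[\Big(\frac{\mathrm i\sigma}{1+\mathrm i\sigma}\Big)^2-\frac1{1.02^2}\Big].$$
So a solution with $e_n(m)=\lambda^m$ exists whenever
$$tH_K(\sigma)=1,\qquad H_K=Gh^2T^2\psi^{K-1}.$$

At $\sigma=1$ we have $|\psi|^2=0.98^4(1/4+1.02^{-4})>1.08$. Choose a compact interval $\mathcal I\subset(0,\infty)$ around $1$ on which $|\psi|>1$. The rational function $\psi/\bar\psi$ of the real variable $\sigma$ equals $1$ at $\sigma=0$ but not at $\sigma=1$. Hence $\arg\psi$ is not constant on $\mathcal I$.

As $K\to\infty$, both $\min_{\mathcal I}|H_K|$ and the length of the range of a continuous argument of $H_K$ on $\mathcal I$ tend to infinity. For large $K$, there is therefore $\sigma\in\mathcal I$ at which $H_K$ is real and $|H_K|\ge1/\varrho$. Take $t=1/H_K(\sigma)$. Then $\rho\le\varrho<\bar\rho$.

The real part of the resulting solution is bounded, so it is an error sequence of Method 1 once all components of $|x_*|$ are large enough. Since $|\lambda|=1$, the error $z_n^{(m)}-(z_*)_n=\operatorname{Re}\lambda^m$ does not tend to zero.

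## 6. Conclusions

For $H_+$-matrices and closed compatible multisplittings, (11) is the exact parameter domain on which the GMSMMTOR method converges for all $\Omega\ge D$ and all $\rho<\bar\rho$. With a common $\alpha$ and nonnegative acceleration parameters, Theorem 6 gives the exact closed domain for each $\Omega=\tau D$, $\tau\ge1$. That domain is also exact for arbitrary weights when $2\omega\alpha\tau\ge1+\alpha\tau$.

For arbitrary weights in general, Theorem 5 corrects the range of $\omega$ in [10] and enlarges the range of the other parameters. Example 3 shows that the exact domain for arbitrary weights is strictly smaller than (11). We have not determined that domain in full.
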